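\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\nrm}[1]{\lVert #1\rVert_{\mathbb{L}^1}}

\title{Sharp convergence rates for data-dependent density estimators of the Fokker-Planck equation}
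\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jensen, Merle and Prohl approximate the Fokker-Planck equation on $\R^d$ by a histogram of $M$ Euler samples whose cells hold $k$ samples each. They prove convergence, without a rate, for Gessaman's splitting rule, and leave their binary tree (BTC) rule open. We show that either rule is strongly $\Lb^1$-consistent if and only if $k\to\infty$ and $k/M\to0$. Under tail conditions we find the exact order of the error. For $d\ge2$ and the best $k$, it is $M^{-1/(d+2)}$ for the BTC-rule, while Gessaman's rule loses a factor $(\log M)^{d/(d+2)}$. Piecewise polynomials on the BTC partition converge at every rate $M^{-\gamma}$ with $\gamma<1/3$, in every dimension.
\end{abstract}

\section{Introduction}\label{s1}

Given $d\in\mathbb N$, a time $T>0$ and a probability density function (pdf) $p_0$ on $\R^d$, consider the \emph{Fokker-Planck equation}
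\begin{equation}\label{fpe}
\partial_tp=\mathcal L^*p:=-\sum_{i}\partial_i(b_ip)+\frac12\sum_{i,j}\partial_i\partial_j(a_{ij}p),\qquad p(0,\cdot)=p_0,
\end{equation}
where $a=\sigma\sigma^\top$. Under the assumptions of Subsection \ref{s21}, $p(t,\cdot)$ is the pdf of the solution $X_t$ of
\begin{equation}\label{sde}
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,
\end{equation}
where $X_0$ has pdf $p_0$ and is independent of the Wiener process $W$. The Euler scheme with step size $\tau=T/J$ is
\begin{equation}\label{euler}
Y^{j+1}=Y^j+\tau b(Y^j)+\sigma(Y^j)(W_{(j+1)\tau}-W_{j\tau}),\qquad Y^0=X_0 .
\end{equation}
We write $p^J$ for the pdf of $Y^J$.

Jensen, Merle and Prohl \cite{JMP} recover the whole function $p(T,\cdot)$ from one sample of $Y^J$, which determines both a mesh and the values on that mesh. Their method is the case $r=1$ of the following algorithm.

\begin{algorithm}\label{alg}
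Fix $J,k,R,r\in\mathbb N$ and put $M=kR$.
\begin{itemize}
\item[1)] \textbf{(Sampling)} Draw $M$ independent copies of $Y^J$. Let $\mu_M$ be their empirical measure.
\item[2)] \textbf{(Splitting)} Use Gessaman's rule or the BTC-rule (Subsection \ref{s31}) to build a partition $\cP$ of $\R^d$ into $R$ boxes with $k$ sample points each.
\item[3)] \textbf{(Estimator)} On unbounded cells put $\ph=0$. On a bounded cell $Q$, let $\ph$ be the polynomial of total degree less than $r$ such that $\int_Q\ph\,\varphi\,\mathrm dx=\int_Q\varphi\,\mathrm d\mu_M$ for all polynomials $\varphi$ of total degree less than $r$.
\end{itemize}
\end{algorithm}

For $r=1$ this is the histogram with value $k/(M\vol(Q))$ on $Q$. The main result of \cite{JMP}, Theorem 3.5 there, concerns Gessaman's rule and a fixed $J$: if $k\to\infty$ and $k/M\to0$, then $\nrm{p^J-\ph_{\rm Ges}}\to0$ almost surely. No rate is given. The BTC-rule is more accurate in the experiments of \cite{JMP}, but its convergence is left open in \cite[Remark 3.1]{JMP}. We prove the following.

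\begin{itemize}
\item[a)] For \emph{both} rules and every density, the conditions $k\to\infty$ and $k/M\to0$ are sufficient and necessary for strong $\Lb^1$-consistency of the histogram. The limits $M\to\infty$ and $\tau\to0$ may be taken together, at any relative speed. See Theorem \ref{cons} and Corollary \ref{cor}.
\item[b)] Under tail conditions, the errors of the histograms have the exact orders
\begin{align}
\tau+\E\nrm{p(T,\cdot)-\ph_{\rm BTC}}&\asymp\tau+k^{-1/2}+(k/M)^{1/d}\qquad(d\ge2),\label{mainB}\\
\tau+\E\nrm{p(T,\cdot)-\ph_{\rm Ges}}&\asymp\tau+k^{-1/2}+(k/M)^{1/d}\log(M/k).\label{mainG}
\end{align}
The upper bounds hold with exponential tails. The lower bounds hold for each individual solution. For bounded coefficients, \eqref{mainB} needs only a moment of $p_0$ of order $s>d/(d-1)$, and this threshold cannot be lowered. See Theorems \ref{rates} and \ref{lower} and Example \ref{heavy}.
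\item[c)] If $p_0$ has all moments, the BTC estimator with $r=d$ attains the rate $M^{-\gamma}$ for every $\gamma<1/3$. No choice of $r$ gives an exponent above $1/3$ on the BTC partition, or above $1/(d+2)$ on Gessaman's partition.
\end{itemize}

Table \ref{tab} expresses b) and c) as sample sizes.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Rule & Order & Sample size needed for expected error $\varepsilon$\\
\midrule
Gessaman & $r=1$ & $\asymp\varepsilon^{-(d+2)}|\log\varepsilon|^d$\\
Gessaman & any $r$ & at least $c\,\varepsilon^{-(d+2)}$\\
BTC & $r=1$ & $\asymp\varepsilon^{-(d+2)}$\\
BTC & $r=d$ & between $c\,\varepsilon^{-3}$ and $C_\beta\,\varepsilon^{-3-\beta}$, for every $\beta>0$\\
\bottomrule
\end{tabular}
\caption{Corollary \ref{cor} for $d\ge2$, bounded coefficients, and $p_0$ with Gaussian tails.}\label{tab}
\end{table}

\begin{example}
The Ornstein-Uhlenbeck problem of \cite[Example 1.2]{JMP} has linear drift and Gaussian $p_0$, and \eqref{mainB} applies to it. For $d=2$ the best cell count is therefore $k\asymp M^{1/2}$. This agrees with \cite[Section 4]{JMP}, where the smallest $\Lb^1$-errors were observed for $k$ slightly below $M^{1/2}$.
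\end{example}

Statistically equivalent cells go back to Wald and Tukey \cite{Tuk}. Gessaman \cite{Ges} used them for density estimation, and Lugosi and Nobel \cite{LN} gave the general consistency criteria on which \cite{JMP} relies. Walther and Zhao \cite{WZ} derive exact beta laws for the cell masses of median trees whose axes are chosen independently of the data. For such trees, mean cell diameters are bounded by summing edge lengths; see \cite[Ch.~20, 21]{DGL} and, recently, \cite{BD}. We use that argument for Gessaman's rule. Trees that cut the longest side, as the BTC-rule does, have been studied as search structures \cite{DDG,DJZ}. Polynomial density estimates on tree cells appear, for example, in \cite{Mey}. We know of no earlier $\Lb^1$-rate for either estimator of \cite{JMP} when $d\ge2$.

Our proofs start from the splitting
\begin{equation}\label{split}
\nrm{g-\ph}\le\underbrace{\nrm{\Pi(g-p^J)}}_{=:\mathbf I}+\underbrace{\nrm{\Pi p^J-\Pi\mu_M}}_{=:\mathbf{II}}+\underbrace{\nrm{g-\Pi g}}_{=:\mathbf{III}},
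\end{equation}
where $g=p(T,\cdot)$ and $\Pi$ is the projection of step 3), so that $\ph=\Pi\mu_M$. Term $\mathbf I$ is covered by known results on the Euler scheme. For $\mathbf{II}$ we use that fewer than $2R$ points determine the mesh, and that deleting other points leaves it unchanged. This avoids the logarithm produced by counting partitions. A similar stability property removes a logarithm for sample compression schemes in \cite{BHMZ}. For $\mathbf{III}$ the main tool is a martingale bound: cutting longest edges controls all moments of order $q<d$ of the cell diameters, wherever the cuts are placed.

Our constants depend on $d$, and for $r=d$ the number of coefficients per cell grows exponentially with $d$. So c) removes the dimension from the exponent only. The lower bounds concern Algorithm \ref{alg}. They do not apply to other estimators, such as kernels of high order, which can be faster for smooth densities \cite{DG}.

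Section \ref{s2} collects the properties of $p$ and $p^J$ that we need. Section \ref{s3} proves consistency and the upper bounds. Section \ref{s4} proves the lower bounds and discusses the choice of $k$.

\section{Assumptions and the laws of the diffusion and its Euler scheme}\label{s2}

\subsection{Assumptions on the data}\label{s21}

We write $|x|$ for the maximum norm. Positive constants $c,C$ may change from line to line. They may depend on $d$, $r$, the data of \eqref{fpe} and fixed exponents, but never on $J$, $k$, $R$ or the sample. The symbol $\asymp$ denotes two-sided bounds with such constants. As in \cite{JMP}, we always assume:
\begin{itemize}
\item[\bf(A1)] $b:\R^d\to\R^d$ is smooth, and its derivatives of every positive order are bounded.
\item[\bf(A2)] The same holds for $\sigma:\R^d\to\R^{d\times d}$, and $a=\sigma\sigma^\top$ is uniformly elliptic.
\item[\bf(A3)] $p_0$ is a pdf.
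\end{itemize}
For rates we add one of the following tail conditions.
\begin{itemize}
\item[\bf(B$_s$)] For $0<s<\infty$: $b$ and $\sigma$ are bounded, and $\int|x|^sp_0\,\mathrm dx<\infty$.
\item[\bf(B$_\infty$)] All moments of $p_0$ are finite. Here $b$ and $\sigma$ may be unbounded.
\item[\bf(G)] $b$ and $\sigma$ are bounded, and $\int e^{c|x|^2}p_0\,\mathrm dx<\infty$ for some $c>0$.
\end{itemize}

\subsection{Convergence of $p^J$ and regularity of $p(T,\cdot)$}\label{s22}

Let $X^y$ solve \eqref{sde} with $X_0=y$. Let $p_y(T,\cdot)$ and $p^J_y$ be the pdfs of $X^y_T$ and of its Euler approximation. We use three known facts.

\begin{theorem}[\cite{BT,Guy,KS}]\label{known}
\leavevmode
\begin{itemize}
\item[(i)] There are $C,m$ with $\nrm{p_y(T,\cdot)-p_y^J}\le C(1+|y|)^m\tau$ for all $y$ and $J$.
\item[(ii)] For every multi-index $\alpha$ and every $y$ there is a random variable $H^y_\alpha$ with $\E[\partial^\alpha\varphi(X_T^y)]=\E[\varphi(X_T^y)H_\alpha^y]$ for all $\varphi\in C_c^\infty(\R^d)$. For each $\alpha$ and $q<\infty$ there are $C,m$ with $(\E|H^y_\alpha|^q)^{1/q}\le C(1+|y|)^m$ for all $y$.
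\item[(iii)] If $b$ and $\sigma$ are bounded, one may take $m=0$ in (i) and (ii). In that case $p$ and each of its spatial derivatives are bounded on $[T/2,T]\times\R^d$.
\end{itemize}
\end{theorem}

Part (i) follows from \cite[Theorem 3.1]{BT}. Part (ii), including the case $m=0$, is the integration by parts formula of Malliavin calculus for elliptic diffusions; see \cite{KS} and \cite[Ch.~2]{Nua}. The rest of (iii) follows from \cite[Theorem 6]{Guy}. The first assertion of the next lemma is also contained in \cite[Theorem 2.11]{CJN}.

\begin{lemma}\label{reg}
Let $g=p(T,\cdot)$ and $\nu=g\,\mathrm dx$. Then $\nrm{g-p^J}\to0$ as $J\to\infty$. If {\bf(B$_s$)} holds for some $s\in(0,\infty]$, then:
\begin{itemize}
\item[(a)] $\nrm{g-p^J}\le C\tau$, and $\nu$ has finite moments of every finite order at most $s$;
\item[(b)] for every $\alpha$ we have $\partial^\alpha g=S_\alpha g$, where $S_\alpha\in\Lb^q(\nu)$ for all $q<\infty$.
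\end{itemize}
In that case all derivatives of $g$ are integrable, so $g$ is smooth and vanishes at infinity.
\end{lemma}

\begin{proof}
By Theorem \ref{known}, $\nrm{g-p^J}\le\int\min\{2,C(1+|y|)^m\tau\}\,p_0(y)\,\mathrm dy$. This gives both statements on $p^J$. The moment bounds are the usual ones for \eqref{sde}. For conjugate exponents $q,q'\in(1,\infty)$, H\"older's inequality gives
\[
\Big|\int\partial^\alpha\varphi\,\mathrm d\nu\Big|\le C\int\big(\E|\varphi(X^y_T)|^{q'}\big)^{1/q'}(1+|y|)^mp_0(y)\,\mathrm dy\le C\lVert\varphi\rVert_{\Lb^{q'}(\nu)} .
\]
Part (b) follows by duality.
\end{proof}

The next bound is needed only for the upper bound in \eqref{mainG}. Estimates of this type are due to Sheu \cite{Sheu} and Hamilton \cite{Ham}, and we follow Hamilton's method.

\begin{lemma}\label{ham}
If $b$ and $\sigma$ are bounded, then $g=p(T,\cdot)$ satisfies $|\nabla g|\le Cg\sqrt{1+\log(A/g)}$ for some constant $A\ge\sup g$.
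\end{lemma}

\begin{proof}
On $[T/2,T]\times\R^d$ the solution $p$ is smooth, positive and bounded. Let $A$ be its supremum there. Write $\mathcal L^*=\mathcal A+V$, where $\mathcal A=\frac12a:D^2+\beta\cdot\nabla$. The functions $a,\beta,V$ and their derivatives are bounded. Put
\[
\Gamma(u,w)=\tfrac12a\nabla u\cdot\nabla w,\quad v=\log p,\quad G=\Gamma(v,v),\quad \mathcal H=\partial_t-\mathcal A-2\Gamma(v,\cdot).
\]
From $\partial_tv=\mathcal Av+G+V$ we get
\[
\mathcal Hv=V-G,\qquad\mathcal HG=2\Gamma(v,V)-\big(\mathcal AG-2\Gamma(v,\mathcal Av)\big).
\]
The last bracket equals $\frac12\operatorname{tr}((aD^2v)^2)+O(|\nabla v||D^2v|+|\nabla v|^2)$. By ellipticity, $\mathcal HG\le K(G+1)$ for a constant $K$.

Let $\lambda=1+KT$ and $\lambda'=KT+\lambda\sup|V|$. The function $w=(t-T/2)(G-\lambda')+\lambda(v-\log A)$ satisfies $\mathcal Hw\le0$. Hence $(\partial_t-\mathcal L^*)(pw)=p\,\mathcal Hw\le0$. The function $pw$ is bounded, since nonnegativity of $p$ implies $|\nabla p|^2\le Cp\sup|D^2p|$. It is nonpositive at $t=T/2$. The maximum principle gives $w(T,\cdot)\le0$, which is the claim.
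\end{proof}

\section{Convergence of the data-dependent estimators}\label{s3}

In Subsections \ref{s31}--\ref{s34} the sample consists of $M$ independent points with an arbitrary pdf $f$, and $\mu=f\,\mathrm dx$. Algorithm \ref{alg} is the case $f=p^J$. Almost surely no two points share a coordinate.

\subsection{The partitioning strategies}\label{s31}

Cells are products of half-open, possibly unbounded, intervals. We write $\ell_i(Q)$ for the length of the $i$-th edge of $Q$, and $\ell(Q)=\max_i\ell_i(Q)$. A cut along axis $i$ is a hyperplane $\{x_i=z\}$. It is placed midway between the two neighbouring sample values that it separates.

\subsubsection{Gessaman's rule}
Let $R=N^d$ with $N\ge2$, and start from $\R^d$. At stage $i=1,\dots,d$, cut each current cell along axis $i$ into $N$ cells with equally many points.

\subsubsection{The Binary Tree Cuboid (BTC) rule}
Let $R=2^\kappa$ with $\kappa\ge1$, and start from $\R^d$. At each of $\kappa$ levels, cut each current cell $Q$ at the median of its points, along the first axis $i$ with $\ell_i(Q)=\ell(Q)$. Unbounded edges have length $\infty$.

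\subsubsection{The projection}
Fix an $\Lb^2$-orthonormal basis of the polynomials of total degree less than $r$ on the unit cube. Translation, coordinatewise dilation and normalisation turn it into an orthonormal basis $(\varphi_{Q,j})_j$ on each bounded cell $Q$, with $|\varphi_{Q,j}|\le C\vol(Q)^{-1/2}$. For a finite signed measure or an integrable function $\lambda$, put
\[
\Pi\lambda=\sum_{Q\in\cP\text{ bounded}}\ \sum_j\Big(\int_Q\varphi_{Q,j}\,\mathrm d\lambda\Big)\varphi_{Q,j}\one_Q .
\]
Then $\ph=\Pi\mu_M$, and
\begin{equation}\label{stab}
\lVert\Pi\lambda\rVert_{\Lb^1(Q)}\le C|\lambda|(Q),\qquad\text{with }C=1\text{ if }r=1.
\end{equation}
The Bramble-Hilbert lemma on the unit cube and the same dilation give, for bounded $Q$,
\begin{equation}\label{BH}
\lVert u-\Pi u\rVert_{\Lb^1(Q)}\le C\,\ell(Q)^r\sum_{|\alpha|=r}\lVert\partial^\alpha u\rVert_{\Lb^1(Q)} .
\end{equation}
Both constants depend only on $d$ and $r$, and not on the shape of $Q$.

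\subsection{The masses of the cells}\label{s32}

A \emph{scheme} consists of a finite full binary tree with at least two leaves, a count $n_v\ge1$ for each leaf $v$, and, for each interior node, a Borel rule that selects an axis from the cell of that node. It acts on $\sum_vn_v$ points. The root cell is $\R^d$, and each cut gives each child the number of points required by the leaves below it. The BTC-rule is a scheme. So is Gessaman's rule, once each division into $N$ parts is carried out as $N-1$ binary cuts, in any fixed order.

A cut along axis $i$ lies midway between the coordinates $u<w$ of two sample points. We call these points its \emph{pivots}. A point that is not a pivot of any cut is \emph{free}. Define \emph{inner boxes} recursively: the inner box of the root is $\R^d$, and the children of a node with inner box $B$ have the inner boxes $B\cap\{x_i<u\}$ and $B\cap\{x_i>w\}$.

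For a leaf $v$, let $B_v$ be its inner box and $F_v$ its number of free points. The box $B_v$ lies in the cell of $v$ and contains these free points. Every leaf contains a pivot, and there are fewer than twice as many pivots as leaves. Induction from the root gives the following stability property.
\begin{itemize}
\item[\bf(S)] The pivots, cells and inner boxes do not change if a free point of leaf $v$ is deleted and $n_v$ is lowered by one. They also do not change if a point is inserted in $B_v$ and $n_v$ is raised by one.
\end{itemize}
Let $\cF$ be the $\sigma$-field generated by the leaf of each sample index, the set of indices of the pivots, and the positions of the pivots. By {\bf(S)}, cells and inner boxes are $\cF$-measurable. We write $(F)_m=F(F-1)\cdots(F-m+1)$.

\begin{lemma}\label{free}
Apply a scheme with $\sum_vn_v=M$ to the sample.
\begin{itemize}
\item[(a)] Given $\cF$, the free points are independent, and those in leaf $v$ have law $\mu(\cdot\mid B_v)$.
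\item[(b)] For integers $0\le m_v<n_v$,
\[
\E\Big[\prod_v(F_v)_{m_v}\,\mu(B_v)^{-m_v}\Big]\le M^{\sum_vm_v},
\]
where the product is zero if $F_v<m_v$ for some $v$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Prescribe the leaf of each index and the set $I$ of pivot indices. By {\bf(S)}, this pattern occurs exactly when two conditions hold. First, the scheme with the reduced counts, applied to the points with index in $I$, sends them to their prescribed leaves and makes all of them pivots. Second, every other point lies in the inner box that this reduced scheme assigns to its prescribed leaf. The first condition involves only the pivots. Given the pivots, the second is a product event.

(b) The number $\prod_v(F_v)_{m_v}$ counts the ways to choose an ordered list of $m_v$ free points in each leaf $v$. Fix one of the at most $M^{\sum m_v}$ families of disjoint index lists. Let $B_v'$ be the inner boxes obtained from the unlisted points with counts $n_v-m_v$. If the listed points are free and lie in their respective leaves, then $B_v=B_v'$ by {\bf(S)}, and each listed point lies in its box $B_v'$. Given the unlisted points, this last event has probability $\prod_v\mu(B_v')^{m_v}$. So each family contributes at most $1$ to the expectation.
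\end{proof}

For our two rules we index the leaves by their cells and put
\[
D=\sum_{Q\in\cP}\big(R^{-1}-\mu(B_Q)\big)_+ .
\]
Let $g$ be any pdf and $\nu=g\,\mathrm dx$. Since $B_Q\subset Q$ and $\sum_Q(\mu(Q)-R^{-1})=0$, we have
\begin{equation}\label{delta}
\delta:=\sum_{Q\in\cP}|\nu(Q)-R^{-1}|\le2D+\nrm{g-f}.
\end{equation}

\begin{theorem}\label{mass}
For either rule and every $t>0$,
\begin{equation}\label{Dtail}
\Pb\big[D>8k^{-1/2}+4\sqrt{t/M}\big]\le e^{-t}.
\end{equation}
Moreover, with probability at least $1-2e^{-t}$,
\begin{equation}\label{IItail}
D+\nrm{\Pi\mu_M-\Pi\mu}\le C\big(k^{-1/2}+\sqrt{t/M}\big),
\end{equation}
where $C$ depends only on $d$ and $r$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Fix an integer $1\le m\le k/4$. For a set $S$ of leaves, let $E_S$ be the event that each leaf in $S$ contains at most $m$ pivots. On $E_S$ we have $(F_Q)_m\ge(k-2m)^m$ for $Q\in S$. Apply Lemma \ref{free}(b) with $m_Q=m$ on $S$ and $m_Q=0$ elsewhere. Since $e^{1-z}\le1/z$ for $z>0$,
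\begin{align*}
\E\Big[\one_{E_S}\exp\Big(m\sum_{Q\in S}\big(1-R\mu(B_Q)\big)\Big)\Big]
&\le\E\Big[\one_{E_S}\prod_{Q\in S}\big(R\mu(B_Q)\big)^{-m}\Big]\\
&\le(1-2m/k)^{-m|S|}\le e^{4m^2R/k}.
\end{align*}
At most $2R/m$ leaves contain more than $m$ pivots, and they contribute at most $2/m$ to $D$. Summing over the $2^R$ sets $S$ therefore gives
\[
\E\,e^{mRD}\le e^{2R}\,2^R\,e^{4m^2R/k}\le e^{3R+4m^2R/k}.
\]
Let $u=8k^{-1/2}+4\sqrt{t/M}$. As $D\le1$, we may assume $u\le1$, so $k\ge64$. Then $m=\lfloor ku/8\rfloor$ is admissible, and
\[
mu-\frac{4m^2}k=\frac{ku^2}{16}-\frac4k\Big(m-\frac{ku}8\Big)^2\ge\frac{ku^2}{16}-1 .
\]
Markov's inequality yields $\Pb[D>u]\le\exp(4R-Mu^2/16)\le e^{-t}$.

\textbf{Step 2.} Let $\mu_M'$ be the part of $\mu_M$ carried by the free points. The rest of $\mu_M$ has mass at most $2/k$. By Lemma \ref{free}(a), the conditional mean of $\mu_M'$ given $\cF$ is $\lambda=\sum_Q(F_Q/M)\,\mu(\cdot\mid B_Q)$. It satisfies
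\[
|\lambda-\mu|(\R^d)\le\frac2k+\sum_Q|R^{-1}-\mu(B_Q)|+\Big(1-\sum_Q\mu(B_Q)\Big)=\frac2k+2D .
\]
By \eqref{stab} and Step 1, it remains to bound $Z=\nrm{\Pi(\mu_M'-\lambda)}$.

Given $\cF$, the coefficient $\int_Q\varphi_{Q,j}\,\mathrm d(\mu_M'-\lambda)$ is centred, with standard deviation at most $C\sqrt k\,M^{-1}\vol(Q)^{-1/2}$. Also $\lVert\varphi_{Q,j}\rVert_{\Lb^1(Q)}\le\vol(Q)^{1/2}$. Hence $\E[Z\mid\cF]\le CR\sqrt k/M=Ck^{-1/2}$. Moving one free point within its inner box changes $Z$ by at most $C/M$. McDiarmid's inequality, applied given $\cF$, shows that $Z\le C(k^{-1/2}+\sqrt{t/M})$ with probability at least $1-e^{-t}$.
\end{proof}

\subsection{The diameters of the cells}\label{s33}

This subsection is deterministic, and the positions of the cuts play no role. To average over the leaves of a binary tree, we descend from the root by fair coin tosses. We write $Q_0\supset Q_1\supset\cdots$ for the cells visited, and $\mathsf P,\mathsf E$ for probability and expectation over the tosses.

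\begin{lemma}\label{mart}
Cut a bounded box $Q_0$ into two boxes by dividing a longest edge at an arbitrary interior point. Repeat this in every box, for $n$ levels. Then, for $0<q<d$,
\[
\mathsf E\,\ell(Q_n)^q\le(1-q/d)^{-d}\,\big(2\ell(Q_0)\big)^q\,2^{-nq/d}.
\]
\end{lemma}

\begin{proof}
Let $N_i(j)$ be the number of cuts along axis $i$ in the first $j$ steps. Put
\[
Z_i(j)=2^{N_i(j)}\,\ell_i(Q_j)/\ell_i(Q_0),\qquad Z_i^*=\max_{0\le j\le n}Z_i(j).
\]
In each step only one $Z_i$ changes, and its index is known before the toss. It is multiplied by $2u$ or $2(1-u)$ with equal probabilities, where $u\in(0,1)$ is the relative position of the cut.

Given $t_1,\dots,t_d>0$, stop each $Z_i$ when it is first at least $t_i$. The product of the stopped processes is a nonnegative martingale with mean $1$. Hence
\[
\mathsf P[Z_i^*\ge t_i\text{ for all }i]\le\prod_i\min\{1,1/t_i\}.
\]
Let $\theta=q/d$. Integrating against $\prod_i\theta t_i^{\theta-1}\,\mathrm dt_i$ gives $\mathsf E\prod_i(Z_i^*)^\theta\le(1-\theta)^{-d}$.

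If the last cut along axis $i$ is made in $Q_j$, then
\[
\ell(Q_n)\le\ell(Q_j)=\ell_i(Q_j)\le2\ell(Q_0)\,2^{-N_i(n)}Z_i^*.
\]
The resulting bound on $\ell(Q_n)$ also holds if axis $i$ is never cut, because $Z_i^*\ge1$. Multiplying the $d$ bounds gives $\ell(Q_n)^d\le(2\ell(Q_0))^d\,2^{-n}\prod_iZ_i^*$. Raise this to the power $\theta$ and take expectations.
\end{proof}

The BTC-rule starts from $\R^d$. It cuts along axis $1$ until the first edge is bounded, then along axis $2$, and so on. The first cut along an axis leaves a half-line. Each further cut bounds that half-line with $\mathsf P$-probability $1/2$. So, for $j\le\kappa$, the cell $Q_j$ is bounded exactly when $j\ge\zeta$, where $\zeta$ is a sum of $d$ independent variables taking each value $l\ge2$ with probability $2^{1-l}$. (To define $\zeta$ on every path, continue the tosses beyond level $\kappa$.) The law of $\zeta$ depends only on $d$, and
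\begin{equation}\label{zeta}
\mathsf E\,2^{\theta\zeta}<\infty\qquad\text{for all }\theta<1 .
\end{equation}

For $\cG\subset\cP$, let $\cG^c$ denote the union of the cells not in $\cG$.

\begin{lemma}\label{good}
Let $\nu$ and $\delta$ be as in \eqref{delta}. In each of the following cases there is a family $\cG$ of bounded cells, all with $\nu(Q)\le2/R$, that has the stated properties.
\begin{itemize}
\item[(a)] For Gessaman's rule and $L>0$: the cells of $\cG$ lie in $[-L,L]^d$, and
\[
\nu(\cG^c)\le\delta+\nu(|x|>L)+\frac{2d}N,\qquad\frac1R\sum_{Q\in\cG}\ell(Q)\le\frac{2dL}N .
\]
\item[(b)] For the BTC-rule, $0<q<d$, $n\le\kappa$, and numbers $L_j$ with $\nu(|x|>L_j)<2^{-j-1}$:
\[
\nu(\cG^c)\le3\delta+\mathsf P[\zeta>n],\qquad\frac1R\sum_{Q\in\cG}\ell(Q)^q\le C(d,q)\,R^{-q/d}\,\mathsf E\big[\one_{\{\zeta\le n\}}(2^{\zeta/d}L_\zeta)^q\big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
A union of a fraction $\phi$ of the cells has $\nu$-mass within $\delta/2$ of $\phi$. Call a cell \emph{heavy} if $\nu(Q)>2/R$. It follows that the fraction of heavy cells is at most $\delta/2$.

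(a) Let $\cG$ consist of the cells in $[-L,L]^d$ that are not heavy. The $i$-th edges of $N$ siblings created at stage $i$ partition $\R$. At most two of them contain $L$ or $-L$, and those inside $[-L,L]$ have total length at most $2L$. These edges do not change at later stages. So the fraction of cells that meet both the cube and its complement is at most $2d/N$, and $\sum_{Q\in\cG}\ell_i(Q)\le2LN^{d-1}$ for each $i$. Both claims follow.

(b) Call a node at level $j$ \emph{thin} if its cell has $\nu$-mass less than $2^{-j-1}$. The root is not thin, and the maximal thin nodes have disjoint cells. If these cover a fraction $\phi$ of the leaves, their mass is at most $\phi/2$, so $\phi\le\delta$. Hence at most a fraction $2\delta$ of the leaves descend from the parent of a thin node.

Remove these leaves, the heavy leaves, and the leaves with $\zeta>n$. Let $\cG$ be the rest. The removed fraction is at most $5\delta/2+\mathsf P[\zeta>n]$, which gives the first claim.

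Now take a path that ends in $\cG$. Each face of $Q_\zeta$ lies in the cut of some $Q_{j-1}$ with $j\le\zeta$. The sibling of $Q_j$ lies beyond that cut. It is not thin, so its mass is at least $2^{-\zeta-1}$. Therefore $Q_\zeta\subset[-L_\zeta,L_\zeta]^d$. Condition on the path up to level $\zeta$, and apply Lemma \ref{mart} to $Q_\zeta$ with $\kappa-\zeta$ levels. This gives
\[
\frac1R\sum_{Q\in\cG}\ell(Q)^q\le(1-q/d)^{-d}\,\mathsf E\big[\one_{\{\zeta\le n\}}(4L_\zeta)^q\,2^{-(\kappa-\zeta)q/d}\big].\qedhere
\]
\end{proof}

\subsection{Strong consistency of both histograms}\label{s34}

The next theorem contains \cite[Theorem 3.5]{JMP} and settles the convergence of the BTC estimator.

\begin{theorem}\label{cons}
Let $r=1$, and use either rule. For every pdf $g$ there are numbers $\omega_g(R)$, tending to $0$ as $R\to\infty$, with the following property. For every sampling pdf $f$, all $k,R$ and all $t>0$, with probability at least $1-e^{-t}$,
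\begin{equation}\label{univ}
\nrm{g-\ph}\le\omega_g(R)+7\nrm{g-f}+112\,k^{-1/2}+56\sqrt{t/M}.
\end{equation}
In particular, let $k=k_M\to\infty$ and $k_M/M\to0$ in Algorithm \ref{alg}. Then $\nrm{p^J-\ph}\to0$ almost surely for fixed $J$, and $\nrm{p(T,\cdot)-\ph}\to0$ almost surely for any sequence $J=J_M\to\infty$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. Choose $u\in C_c^\infty(\R^d)$ with $\nrm{g-u}\le\varepsilon$. By \eqref{stab} and \eqref{BH}, there is $\gamma>0$, depending only on $u$ and $\varepsilon$, such that the cells with $\ell(Q)\le\gamma$ contribute at most $3\varepsilon$ to $\nrm{g-\Pi g}$.

Apply Lemma \ref{good}. In case (a), fix $L$ with $\nu(|x|>L)\le\varepsilon/2$. In case (b), take $q=1/2$ and fix $n$ with $\mathsf P[\zeta>n]\le\varepsilon$. For large $R$, both cases give $\nu(\cG^c)\le3\delta+\varepsilon$. By Markov's inequality they also give $\#\{Q\in\cG:\ell(Q)>\gamma\}\le\varepsilon R$ for large $R$. How large $R$ must be depends only on $g$ and $\varepsilon$.

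We have $\lVert g-\Pi g\rVert_{\Lb^1(Q)}\le2\nu(Q)$ for every cell, and $\nrm{\Pi g-\ph}\le\delta$. Hence, for such $R$,
\[
\nrm{g-\ph}\le\delta+2(3\delta+\varepsilon)+4\varepsilon+3\varepsilon=7\delta+9\varepsilon .
\]
So $\nrm{g-\ph}\le7\delta+\omega_g(R)$ with deterministic numbers $\omega_g(R)\to0$. Now \eqref{delta} and \eqref{Dtail} give \eqref{univ}.

For the last assertions, take $f=p^J$, $t=2\log M$, and either $g=p^J$ or $g=p(T,\cdot)$. Then use the Borel-Cantelli lemma and Lemma \ref{reg}.
\end{proof}

\begin{remark}
In \cite{JMP}, Gessaman's cuts may lie anywhere between the neighbouring sample values. The inner boxes of that rule do not depend on this choice, and Lemma \ref{good} holds for all cut positions. So Theorem \ref{cons} holds for every such choice.
\end{remark}

\subsection{Rates of convergence}\label{s35}

\begin{theorem}\label{rates}
Let $\ph$ be given by Algorithm \ref{alg}, and let $t>0$. Each of the following bounds holds with probability at least $1-2e^{-t}$, with $C$ independent of $t$.
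\begin{itemize}
\item[(a)] Assume {\bf(B$_s$)} with $s\in(0,\infty]$. If $0<\rho\le r$ and $\frac1\rho>\frac1d+\frac1s$, then
\[
\nrm{p(T,\cdot)-\ph_{\rm BTC}}\le C\Big(\tau+k^{-1/2}+R^{-\rho/d}+\sqrt{t/M}\Big).
\]
\item[(b)] Assume {\bf(G)}, and let $r=1$. Then
\[
\nrm{p(T,\cdot)-\ph_{\rm Ges}}\le C\Big(\tau+k^{-1/2}+R^{-1/d}\log R+\sqrt{t/M}\Big).
\]
\end{itemize}
The same bounds, without the term $\sqrt{t/M}$, hold for the expected errors.
\end{theorem}

\begin{proof}
Let $g=p(T,\cdot)$ and $f=p^J$. By \eqref{stab}, \eqref{delta}, \eqref{IItail} and Lemma \ref{reg}(a), with probability at least $1-2e^{-t}$ the terms in \eqref{split} satisfy
\[
\mathbf I+\mathbf{II}+\delta\le C\big(\tau+k^{-1/2}+\sqrt{t/M}\big).
\]
For every family $\cG$ of cells, \eqref{stab} gives
\begin{equation}\label{III}
\mathbf{III}\le C\nu(\cG^c)+\sum_{Q\in\cG}\lVert g-\Pi g\rVert_{\Lb^1(Q)} .
\end{equation}
We bound the right-hand side for every realisation of the sample.

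\textbf{Proof of (a).} If $s=\infty$, replace it by a finite number that still satisfies $\frac1\rho>\frac1d+\frac1s$. Choose $q>\rho$ with $q(\frac1d+\frac1s)<1$. Since $\nu$ has a finite moment of order $s$, we may use Lemma \ref{good}(b) with $L_j=C2^{j/s}$ and $n=\kappa$. By \eqref{zeta},
\[
\nu(\cG^c)\le3\delta+R^{-\rho/d}\,\mathsf E\,2^{\zeta\rho/d}\le3\delta+CR^{-\rho/d},\qquad\sum_{Q\in\cG}\nu(Q)\ell(Q)^q\le CR^{-q/d}.
\]
Let $S=1+\sum_{|\alpha|=r}|S_\alpha|$, with $S_\alpha$ from Lemma \ref{reg}(b). Use \eqref{BH} if $\ell(Q)\le1$, and \eqref{stab} otherwise. In both cases $\lVert g-\Pi g\rVert_{\Lb^1(Q)}\le C\ell(Q)^\rho\int_QS\,\mathrm d\nu$. By H\"older's inequality, the sum in \eqref{III} is at most
\[
C\Big(\sum_{Q\in\cG}\nu(Q)\ell(Q)^q\Big)^{\rho/q}\lVert S\rVert_{\Lb^{q/(q-\rho)}(\nu)}\le CR^{-\rho/d}.
\]

\textbf{Proof of (b).} The coefficients are bounded, so $X_T-X_0$ has Gaussian tails. By {\bf(G)}, so does $\nu$. Hence $\nu(|x|>L)\le1/N$ for some $L=C\sqrt{\log N}$, and Lemma \ref{good}(a) gives $\nu(\cG^c)\le\delta+C/N$.

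The function $z\mapsto z\sqrt{1+\log(A/z)}$ increases on $(0,A]$. Treating the cases $g\ge AN^{-2}$ and $g<AN^{-2}$ separately in Lemma \ref{ham}, we get $|\nabla g|\le C\sqrt{\log N}\,(g+N^{-2})$. By \eqref{BH}, the sum in \eqref{III} is at most
\[
C\sqrt{\log N}\,\Big(\frac2R\sum_{Q\in\cG}\ell(Q)+\frac{(2L)^{d+1}}{N^2}\Big)\le C\,\frac{\log N}N .
\]
Since $R=N^d$, this proves (b).

The bounds in expectation follow by integrating the tails, because $M\ge k$.
\end{proof}

\section{Sharpness of the rates and choice of parameters}\label{s4}

\begin{theorem}\label{lower}
\leavevmode
\begin{itemize}
\item[(a)] For every $r$, every pdf $g$ and every realisation, $\nrm{g-\ph_{\rm BTC}}\ge R^{-1}$ and $\nrm{g-\ph_{\rm Ges}}\ge R^{-1/d}$.
\item[(b)] There is an absolute constant $c_0>0$ such that $\E\nrm{f-\ph}\ge c_0k^{-1/2}$ for both rules, all $d,r,k,R$, and every sampling pdf $f$.
\item[(c)] Assume {\bf(B$_s$)} for some $s$, and let $r=1$. For every realisation,
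\[
\nrm{p(T,\cdot)-\ph_{\rm BTC}}\ge cR^{-1/d},\qquad\nrm{p(T,\cdot)-\ph_{\rm Ges}}\ge cR^{-1/d}\log R .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Proof of (a).} The integral of $\ph$ is $1/R$ over a bounded cell and $0$ over an unbounded one. So the error is at least $1-\int\ph\,\mathrm dx$, which is the fraction of unbounded cells. There is always an unbounded cell. For Gessaman's rule, all cells in the first slab of stage $1$ are unbounded.

\textbf{Proof of (b).} Let $\Delta=\sum_Q|\mu(Q)-R^{-1}|$. Since $\int_Q\ph\,\mathrm dx\le1/R$, we have
\[
\nrm{f-\ph}\ge\sum_Q(\mu(Q)-R^{-1})_+=\Delta/2 .
\]
By the central limit theorem there are absolute constants $n_0\ge16$ and $c_1>0$ such that
\begin{equation}\label{clt}
\Pb\big[\operatorname{Bin}(2n-e,\tfrac12-n^{-1/2})>n\big]\ge c_1\qquad\text{for integers }n\ge n_0,\ 0\le e\le16 .
\end{equation}
Let $l\in\{1,2,4,\dots\}$ be minimal with $n:=lk\ge n_0$. Then $l\le2n_0$. If $R<4l$ for the BTC-rule, or $N<4l$ for Gessaman's rule, the claim follows from (a). Assume otherwise.

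We select a set $\mathcal V$ of nodes, each with $2n$ points and cut at its median. For the BTC-rule, take the nodes with $2l$ leaves below them. For Gessaman's rule, group each family of $N$ siblings of the last stage into $\lfloor N/(2l)\rfloor$ runs of $2l$ consecutive cells and at most one remainder. Order the binary cuts so that the runs and remainders are nodes and each run is first cut in the middle. Let $\mathcal V$ be the set of runs.

In both cases $|\mathcal V|\ge M/(4n)$. The scheme stopped at $\mathcal V$ and at the remainders has at most $2|\mathcal V|$ leaves. For the rest of this part, $\cF$, $B_v$ and $F_v$ refer to the stopped scheme.

Call $v\in\mathcal V$ \emph{regular} if it contains at most $16$ pivots and $\mu(B_v)\ge n/(4M)$. There are fewer than $4|\mathcal V|$ pivots, so the first condition fails for at most $|\mathcal V|/4$ nodes. If only the second condition fails, then $F_v/\mu(B_v)>4M$. By Lemma \ref{free}(b) and Markov's inequality, this has probability at most $1/4$. So the expected number of regular nodes is at least $|\mathcal V|/2$.

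Condition on $\cF$. Let $v$ be regular, with cell $Q_v$ and next axis $i$. Choose $z_\pm$ with $\mu(x_i<z_\pm\mid B_v)=\frac12\pm n^{-1/2}$. The cut lies below $z_-$ if more than $n$ free points do, and it lies above $z_+$ if more than $n$ free points do. By Lemma \ref{free}(a) and \eqref{clt}, each of these events has probability at least $c_1$.

The two numbers $\mu(Q_v\cap\{x_i<z_\pm\})$ differ by at least $2\mu(B_v)/\sqrt n$. So on one of the two events, the mass of the left child of $v$ differs from $n/M$ by at least $\mu(B_v)/\sqrt n\ge\sqrt n/(4M)$. These left children are disjoint, and each is a union of $l$ cells of $\cP$. Therefore
\[
\E\Delta\ge\frac{|\mathcal V|}2\cdot\frac{c_1\sqrt n}{4M}\ge\frac{c_1}{32\sqrt n}\ge\frac{c_1}{32\sqrt{2n_0k}} .
\]

\textbf{Proof of (c) for the BTC-rule.} If $u$ is $C^1$ on an interval $P$, then for every constant $z$,
\begin{equation}\label{oneD}
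\int_P|u-z|\,\mathrm dx\ge\tfrac14|P|^2\inf_P|u'| .
\end{equation}
Let $g=p(T,\cdot)$. Suppose that $\partial_ig\ge\eta>0$ for all $i$ on a bounded box $B$. Applying \eqref{oneD} parallel to a longest edge gives
\begin{equation}\label{box}
\int_B|g-z|\,\mathrm dx\ge\tfrac14\eta\,\ell(B)\vol(B)\ge\tfrac14\eta\vol(B)^{1+1/d}.
\end{equation}
By Lemma \ref{reg}, $g$ is smooth and vanishes at infinity. Take a ball around a maximum point of $g$ such that $g\le\frac12\max g$ on its boundary. For small $\eta>0$, the maximum of $g(x)-2\eta\sum_ix_i$ over this ball is attained in the interior. All partial derivatives of $g$ equal $2\eta$ there, so they are at least $\eta$ on some cube $K$. Apply \eqref{box} to the at most $R$ boxes $Q\cap K$. By Jensen's inequality, the error is at least $\frac14\eta\vol(K)^{1+1/d}R^{-1/d}$.

\textbf{Proof of (c) for Gessaman's rule.} By (a) we may assume that $N$ is large. Let $u$ and $\psi$ be the $x_1$-marginals of $g$ and $\ph$. Then $\nrm{g-\ph}\ge\int|u-\psi|$. By Lemma \ref{reg}, all derivatives of $u$ are integrable. So $u$ vanishes at infinity, and $|u'|,|u''|\le\Lambda$ for some $\Lambda$. The function $\psi$ is constant on each of the $N$ intervals of stage $1$. Its integral over each bounded one is $\xi=(N-2)^{d-1}N^{-d}\asymp1/N$.

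Consider the numbers $h=2^{-j}$, $j\in\mathbb N$, with $(12\Lambda\xi)^{1/3}\le h\le\max u$. There are at least $c\log N$ of them. For each, choose an interval $I_h$ at whose ends $u$ takes the values $h/2$ and $h$, and inside which $h/2<u<h$. These intervals have disjoint interiors, and $|I_h|\le2/h$. Put $w=\xi/(2h)$, so that $24\Lambda w\le h^2$.

The cuts of stage $1$ divide $I_h$ into pieces. Subdivide each piece of length at least $w$ into intervals $P$ with $w\le|P|\le2w$. By \eqref{oneD},
\begin{equation}\label{piece}
\int_P|u-\psi|\ge\frac w4\Big(\int_P|u'|-2\Lambda w|P|\Big).
\end{equation}
A piece $P$ of length less than $w$, other than the first and the last, is a whole interval of stage $1$. On it $\psi>\xi/w=2h$, so $|u-\psi|\ge h\ge\Lambda w/4$, and \eqref{piece} holds again. The at most two remaining pieces contribute at most $2\Lambda w$ to $\int_{I_h}|u'|$, and this integral is at least $h/2$. Hence
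\[
\int_{I_h}|u-\psi|\ge\frac w4\Big(\frac h2-2\Lambda w-\frac{4\Lambda w}h\Big)\ge\frac{wh}{16}=\frac\xi{32}.
\]
Summing over $h$ gives $\nrm{g-\ph}\ge cN^{-1}\log N$.
\end{proof}

For a given rule and order $r$, let $M(\varepsilon)$ be the least sample size for which some admissible $k$ and some $\tau\le\varepsilon$ give $\E\nrm{p(T,\cdot)-\ph}\le\varepsilon$. We consider $0<\varepsilon\le1/2$.

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(a)] The conditions $k_M\to\infty$ and $k_M/M\to0$ are necessary for each of the two limits in Theorem \ref{cons}, even for convergence in probability.
\item[(b)] Let $d\ge2$ and $r=1$, and assume {\bf(B$_s$)} with $s>d/(d-1)$. Then \eqref{mainB} holds, and $M(\varepsilon)\asymp\varepsilon^{-(d+2)}$ for the BTC-rule. This is attained with $k\asymp M^{2/(d+2)}$.
\item[(c)] Assume {\bf(G)}, and use Gessaman's rule. For $r=1$, \eqref{mainG} holds and $M(\varepsilon)\asymp\varepsilon^{-(d+2)}|\log\varepsilon|^d$. For every $r$, $M(\varepsilon)\ge c\,\varepsilon^{-(d+2)}$.
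\item[(d)] Assume {\bf(B$_\infty$)}, and use the BTC-rule. For $r=d$ and every $\beta>0$, $M(\varepsilon)\le C_\beta\,\varepsilon^{-3-\beta}$. For every $r$, $M(\varepsilon)\ge c\,\varepsilon^{-3}$.
\end{itemize}
\end{corollary}

\begin{proof}
The error of a histogram is at most $2$, so convergence in probability implies convergence in mean. Part (a) thus follows from Theorem \ref{lower}(a),(b) and Lemma \ref{reg}.

Under the tail conditions, Theorem \ref{lower}(b) and Lemma \ref{reg}(a) give
\[
\E\nrm{p(T,\cdot)-\ph}\ge c_0k^{-1/2}-C\tau .
\]
Together with Theorem \ref{lower}(c) and Theorem \ref{rates}, where we take $\rho=1$, this proves \eqref{mainB} and \eqref{mainG}.

It also shows that an expected error of at most $\varepsilon$, with $\tau\le\varepsilon$, requires $k\ge c\varepsilon^{-2}$. By Theorem \ref{lower}(c), the histograms further require $R\ge c\varepsilon^{-d}$ for the BTC-rule and $R\ge c\varepsilon^{-d}|\log\varepsilon|^d$ for Gessaman's rule. For general $r$, Theorem \ref{lower}(a) gives $R\ge\varepsilon^{-1}$ and $R\ge\varepsilon^{-d}$, respectively. Since $M=kR$, all lower bounds on $M(\varepsilon)$ follow.

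For the upper bounds, take $\tau\asymp\varepsilon$ and $k\asymp\varepsilon^{-2}$ in Theorem \ref{rates}. Take $R\asymp\varepsilon^{-d/\rho}$ for the BTC-rule, and $N\asymp\varepsilon^{-1}|\log\varepsilon|$ for Gessaman's rule. In (d), choose $\rho=d/(1+\beta)$.
\end{proof}

The last example shows that \eqref{mainB} can fail under {\bf(B$_s$)} for every $s<d/(d-1)$.

\begin{example}\label{heavy}
Let $d\ge2$, $b=0$, $\sigma=\mathrm{Id}$, $r=1$, and $s<s'<d/(d-1)$. Let $p_0$ be proportional to
\[
w(x)\big(2+\sin(x_1+\dots+x_d)\big),\qquad w(x)=(1+x_1^2+\dots+x_d^2)^{-(d+s')/2}.
\]
Then {\bf(B$_s$)} holds, and $g=p(T,\cdot)$ is the convolution of $p_0$ with a Gaussian. The ratio $w(x+y)/w(x)$ is at most $C(1+|y|)^{d+s'}$, so $g\le Cw$. As $|x|\to\infty$, this ratio tends to $1$ and $|\nabla w|/w$ tends to $0$. By dominated convergence there is $c'>0$ with
\[
\partial_ig(x)/w(x)-c'\cos(x_1+\dots+x_d)\to0\qquad(|x|\to\infty,\ i=1,\dots,d).
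\]
Consider the disjoint cubes $K_z=z+[-1/d,1/d]^d$, where $z\in2\pi\mathbb Z^d$ and $|z|\ge C_1R^{1/(d+s')}$. If $C_1$ is large, then $w(z)\le1/R$, $\nu(K_z)\le1/(2R)$, and $\partial_ig\ge cw(z)$ on $K_z$ for all $i$.

If $K_z$ contains a cell, the error on $K_z$ is at least $1/(2R)\ge w(z)/2$. Otherwise, every cell $Q$ that meets the concentric cube of half the size has $\ell(Q\cap K_z)\ge1/(2d)$. The first inequality in \eqref{box} then shows that the error on $K_z$ is at least $cw(z)$. Summing over $z$ gives, for every realisation,
\[
\nrm{p(T,\cdot)-\ph_{\rm BTC}}\ge cR^{-s'/(d+s')} .
\]
The exponent $s'/(d+s')$ is smaller than $1/d$.
\end{example}

\begin{thebibliography}{99}
\bibitem{BT} V.~Bally, D.~Talay, \emph{The law of the Euler scheme for stochastic differential equations I. Convergence rate of the distribution function}, Probab. Theory Related Fields 104 (1996).
\bibitem{BD} M.~Bazzani, S.~Dasgupta, \emph{Performance bounds for nearest neighbor search with k-d trees}, arXiv:2605.11313 (2026).
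\bibitem{BHMZ} O.~Bousquet, S.~Hanneke, S.~Moran, N.~Zhivotovskiy, \emph{Proper learning, Helly number, and an optimal SVM bound}, COLT 2020, arXiv:2005.11818.
\bibitem{CJN} L.~Chen, E.~R.~Jakobsen, A.~Naess, \emph{On numerical density approximations of solutions of SDEs with unbounded coefficients}, arXiv:1506.05576.
\bibitem{DG} L.~Devroye, L.~Gy\"orfi, \emph{Nonparametric Density Estimation: The $L_1$ View}, Wiley, 1985.
\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.
\bibitem{DJZ} L.~Devroye, J.~Jabbour, C.~Zamora-Cura, \emph{Squarish k-d trees}, SIAM J. Comput. 30 (2000).
\bibitem{DDG} M.~Dickerson, C.~A.~Duncan, M.~T.~Goodrich, \emph{K-D trees are better when cut on the longest side}, ESA 2000.
\bibitem{Ges} M.~P.~Gessaman, \emph{A consistent nonparametric multivariate density estimator based on statistically equivalent blocks}, Ann. Math. Statist. 41 (1970).
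\bibitem{Guy} J.~Guyon, \emph{Euler scheme and tempered distributions}, Stochastic Process. Appl. 116 (2006), arXiv:0707.1243.
\bibitem{Ham} R.~S.~Hamilton, \emph{A matrix Harnack estimate for the heat equation}, Comm. Anal. Geom. 1 (1993).
\bibitem{JMP} M.~Jensen, F.~Merle, A.~Prohl, \emph{Data-dependent density estimation for the Fokker-Planck equation in higher dimensions}, arXiv:2401.14685 (2024).
\bibitem{KS} S.~Kusuoka, D.~Stroock, \emph{Applications of the Malliavin calculus, Part II}, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 32 (1985).
\bibitem{LN} G.~Lugosi, A.~Nobel, \emph{Consistency of data-driven histogram methods for density estimation and classification}, Ann. Statist. 24 (1996).
\bibitem{Mey} D.~W.~Meyer, \emph{Density estimation with distribution element trees}, arXiv:1610.00345.
\bibitem{Nua} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
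\bibitem{Sheu} S.-J.~Sheu, \emph{Some estimates of the transition density of a nondegenerate diffusion Markov process}, Ann. Probab. 19 (1991).
\bibitem{Tuk} J.~W.~Tukey, \emph{Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case}, Ann. Math. Statist. 18 (1947).
\bibitem{WZ} G.~Walther, Q.~Zhao, \emph{Beta-trees: Multivariate histograms with confidence statements}, arXiv:2308.00950.
\end{thebibliography}

\end{document}
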